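\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sh}{share}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{A proportional alignment theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Suppose that $k$ collections of contiguous spatial supports, each
  with its own population, must be replaced by a single collection,
  their alignment.  We ask how much of its population every collection
  can be guaranteed to keep in place.  We prove that if the adjacency
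  graph of the units is connected and planar, and the alignment may
  have any number of supports, then every collection can keep a $c/k$
  fraction.  Here $c>0$ is a very small absolute constant, independent
  of the numbers of units and supports, and the alignment is found in
  polynomial time.  The order $1/k$ is optimal already on a path.
  Planarity cannot be dropped: with polyhedral units in 3 dimensions,
  there are two collections of $m$ supports such that every alignment
  leaves one of them only an $O((\log m)^{-1/4})$ fraction.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Several maps of one region sometimes have to be replaced by a single
map.  Each groups the same \emph{units}, such as census tracts, into
contiguous \emph{supports}, and each counts its own population, such
as an age stratum.  McDaniel, Mikler, Tiwari and Patterson~\cite{mmtp}
call the replacement an \emph{alignment}, and they charge each map for
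the population that has to change support.  We ask how much every map
can be promised to keep.

Consider Figure~\ref{fig:eg}, where all units have population 1.  If
the rows are adopted as the alignment, only one unit of each column
stays in place.  On an $m\times m$ grid this is a $1/m$ fraction of
the population.  The alignment in (c) is fairer.  It divides the
region and lets each map draw its own supports in its half, so both
keep at least half of their population.  This works because half of a
column is contiguous.  In general a support may wind through the
region many times.  A dividing line then breaks it into many
fragments, and only one fragment can count as that support.

\begin{figure}[!ht]
  \centering
  \begin{tikzpicture}[scale=.55]
    \foreach \x in {0,6,12} \draw[gray!50] (\x,0) grid (\x+4,4);
    \foreach \y in {0,...,3} \draw[very thick] (0,\y) rectangle (4,\y+1);
    \foreach \x in {6,...,9} \draw[very thick] (\x,0) rectangle (\x+1,4);
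    \foreach \y in {2,3} \draw[very thick] (12,\y) rectangle (16,\y+1);
    \foreach \x in {12,...,15} \draw[very thick] (\x,0) rectangle (\x+1,2);
    \node at (2,-.8) {(a)};
    \node at (8,-.8) {(b)};
    \node at (14,-.8) {(c)};
  \end{tikzpicture}
  \caption{Two collections (a) and (b) of four supports, and an
    alignment (c) in which each keeps at least half of its population.}
  \label{fig:eg}
\end{figure}

Formally, let $G$ be the adjacency graph on the set $U$ of units.  We
always assume that $G$ is connected.  The \emph{2-dimensional case} is
the case where $G$ is planar, as it is when the units are connected
plane regions and adjacency means sharing a boundary segment.  A
\emph{collection} $\cC$ is a partition of $U$ into connected sets, its
supports.  It comes with nonnegative integer populations $p_\cC(u)$
with positive total, and we write $p_\cC(X)=\sum_{u\in X}p_\cC(u)$.
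An \emph{alignment} $\cA$ is any partition of $U$ into connected sets.
As in~\cite{mmtp}, its number of supports is not prescribed.  The
\emph{share} of $\cC$ in $\cA$ is
\[
  \sh(\cC,\cA)=\frac{1}{p_\cC(U)}\,\max_M\sum_{(s,a)\in M}p_\cC(s\cap a),
\]
where $M$ ranges over the matchings between supports of $\cC$ and
supports of $\cA$.  The population that has to move,
$(1-\sh(\cC,\cA))\,p_\cC(U)$, is the weighted distance $d_w(\cC,\cA)$
of~\cite{mmtp}.  It is a weighted form of the classical partition
distance~\cite{gusfield}.

\begin{problem}[The Proportional Alignment Problem]~

  \textbf{Input}: The graph $G$ and collections $\cC_1,\dots,\cC_k$,
  with their populations.

  \textbf{Output}: An alignment $\cA$ that maximizes
  $\min_i\sh(\cC_i,\cA)$.
  \label{prob:main}
\end{problem}

Our question is how small this optimum can be.  If every collection
has at most $m$ supports, the alignment $\{U\}$ gives each a share of
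at least $1/m$.  We know of no earlier guarantee for planar graphs
that is independent of the numbers of supports and units, even for
$k=2$.

The closest work is~\cite{mmtp}.  It proves that minimizing the
largest weighted distance is NP-hard in 2 dimensions, and it bounds
this distance by allocating the disputed units as in fair division.
That bound disregards contiguity, which is left there for future work.
In connected fair division~\cite{bouveret,bei,suksompong}, each agent
wants one connected bundle, whereas here each wants a whole system of
them.  Segal-Halevi~\cite{redividing} reconciles approximate
proportionality with one existing partition into intervals, rectangles
or convex pieces.  Averages and centers of districting plans are
studied under other distances in~\cite{needham,esmaeili}.

In Section~\ref{sec:impossibility}, we show that no guarantee better
than $1/k$ holds even on a path, and that in 3 dimensions no constant
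guarantee holds even for $k=2$.  In Section~\ref{sec:planar}, we prove
our main result: on every planar graph, all collections can be given a
share of $\Omega(1/k)$ in polynomial time.  The worst-case optimum of
Problem~\ref{prob:main} in 2 dimensions is therefore $\Theta(1/k)$.
Section~\ref{sec:conclusion} discusses what remains open.

\section{Impossibility results}
\label{sec:impossibility}

On a path, the units can be divided into $k$ intervals so that the
$i$-th holds a $1/k$ fraction of the population of $\cC_i$, less at
most the population of its largest unit~\cite{suksompong}.  Supports
stay contiguous when restricted to an interval, so these fractions are
attained as shares.  A support of the alignment could serve several
collections at once, but in the worst case this does not help.

\begin{theorem}
  For every $k$ and $\varepsilon>0$, there are $k$ collections on a
  path, with equally many supports and identical populations, such
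  that every alignment gives one of them a share of at most
  $1/k+\varepsilon$.
  \label{thm:path}
\end{theorem}

\begin{proof}
  Take an integer $N\ge\max\{2,2/\varepsilon\}$ and a path of $N^{2k}$
  units of population 1.  Let $\cC_i$ cut it into intervals of
  $N^{2i}$ units.  To equalize the numbers of supports, append
  $N^{2k}$ units of population 0 and let each collection cut them into
  as many intervals as it needs.

  Say that a support of an alignment has class $i$ if its population
  lies in $(N^{2i-1},N^{2i+1}]$.  Some class $i\in\{1,\dots,k\}$ has
  total population at most $N^{2k}/k$.  There are at most
  $N^{2k-2i-1}$ more populous supports, and $\cC_i$ keeps at most
  $N^{2i}$ in each.  Also, $\cC_i$ has $N^{2k-2i}$ populated supports,
  and each one that is matched to a less populous support keeps at
  most $N^{2i-1}$.  Hence the share of $\cC_i$ is at most $1/k+2/N$.
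\end{proof}

In 3 dimensions the supports can be so entangled that two collections
have no fair alignment.  The proof uses random graphs with few short
cycles, in the manner of Erd\H{o}s~\cite{erdos}.

\begin{theorem}
  For infinitely many $m$, there is a subdivision of a 3-dimensional
  cube into connected polyhedral units of population 1, with two
  collections of $m$ supports, such that every alignment gives one of
  the two a share of $O((\log m)^{-1/4})$.
  \label{thm:3d}
\end{theorem}

\begin{proof}
  For a positive integer $q$, put
  \[
    r=16q^2,\qquad L=4qr,\qquad g=qL,\qquad m=8^{3g},\qquad n=mL .
  \]
  Let $\cS$ consist of $m$ disjoint paths of $L$ vertices each, and
  let $\cT$ be the image of $\cS$ under a uniformly random permutation
  of the $n$ vertices.  Let $H$ be the multigraph formed by all these
  paths.  Cut each path into \emph{blocks} of $r$ consecutive
  vertices.  Call a path \emph{bad} if it meets a cycle of $H$ of
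  length at most $2g$, counting cycles of length 2.  With positive
  probability, both of the following hold.
  \begin{enumerate}
  \item[(i)] Any union of $\cS$-blocks and any union of $\cT$-blocks,
    each with at least $n/q$ vertices, have more than $n/(2q^2)$
    vertices in common.
  \item[(ii)] Each of $\cS$ and $\cT$ has at most $m/q$ bad paths.
  \end{enumerate}
  For (i), the intersection of two fixed unions has hypergeometric
  size with mean at least $n/q^2$.  By the Chernoff bound, which
  applies to sampling without replacement~\cite{hoeffding}, it is too
  small with probability at most $e^{-n/(8q^2)}$.  There are $4^{n/r}$
  pairs of unions, so (i) fails with probability less than $1/2$.

  For (ii), a cycle of length $\ell\le 2g$ alternates between $j$
  subpaths of $\cS$ and $j$ subpaths of $\cT$, where $2\le 2j\le\ell$.
  There are at most $4^\ell$ choices for the collection and direction
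  of each step, and at most $n^{2j}$ choices for the starting
  positions of the subpaths.  Such a choice prescribes $2j$ values of
  the permutation, so it gives a cycle with probability at most
  $(2/n)^{2j}$.  The expected number of cycles of length $\ell$ is
  thus at most $8^\ell$.  With probability at least $1/2$, there are
  at most $4\cdot8^{2g}$ cycles of length at most $2g$.  They meet at
  most $8g\cdot8^{2g}\le m/q$ paths of each collection.

  Fix such an $H$.  Draw its underlying simple graph without crossings
  inside a cube, and thicken each vertex, together with its
  half-edges, into a thin polyhedral unit.  The rest of the cube is
  one more unit $u_0$, adjacent to all the others.  Add $u_0$ to one
  support of each collection.

  Suppose that an alignment gives both collections a share above
  $6/q$.  In an optimal matching for $\cS$, discard the pairs $(s,a)$
  of four kinds, in this order: $u_0\in a$; $s$ is bad; $|a|\ge g$;
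  and $|s\cap a|<4r$.  Each kind accounts for at most $n/q$ units, so
  the remaining pairs keep more than $2n/q$.

  For a remaining pair, $s\cap a$ is a subpath of $s$.  Otherwise a
  path in $H[a]$ and a different path in $s$ would have the same ends,
  and $s$ would be bad.  This subpath has at least $4r$ vertices, so
  whole blocks cover at least half of it.  The union $Y_\cS$ of all
  these blocks has more than $n/q$ vertices.  Define $Y_\cT$ in the
  same way.

  Each vertex of $Y_\cS\cap Y_\cT$ lies in $s\cap t$, where $s\in\cS$
  and $t\in\cT$ are matched to the same support of the alignment.
  Here $s$ determines $t$, and $|s\cap t|\le1$ because $s$ is not bad.
  So $|Y_\cS\cap Y_\cT|\le m<n/(2q^2)$, which contradicts (i).  Since
  $\log m=\Theta(q^4)$, the theorem follows.
\end{proof}

\section{An algorithm for the 2-dimensional case}
\label{sec:planar}

In this section, we match Theorem~\ref{thm:path} up to a constant
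factor.

\begin{theorem}
  There is an absolute constant $c>0$ with the following property.
  For any collections $\cC_1,\dots,\cC_k$ on a connected planar graph,
  with any populations, one can find in polynomial time an alignment
  $\cA$, with no prescribed number of supports, such that
  $\sh(\cC_i,\cA)\ge c/k$ for every $i$.
  \label{thm:main}
\end{theorem}

We give each collection a territory and redraw its supports there,
joining their fragments along new routes.  Section~\ref{sec:reroute}
gives a condition under which there is room for these routes.
Section~\ref{sec:divide} divides the map along shortest paths, and
Section~\ref{sec:align} uses this division to find $k$ disjoint
territories that satisfy the condition.

Assume that $|U|\ge2$ and embed $G$ in the sphere.  Put a \emph{dummy}
vertex in each face, and join it to each occurrence of a vertex on the
boundary walk.  The result is a loopless plane multigraph $\Delta$,
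with vertex set $V$, whose faces we call \emph{triangles}.  The
neighbors of a dummy are all units, and they form a connected set in
$G$.  Two units are adjacent in $\Delta$ exactly when they are
adjacent in $G$.  We write $\dist$ for distance in $\Delta$, and
$\dist_D$ for distance in a subgraph $D$.  A \emph{geodesic} is a
shortest path of $\Delta$.

\subsection{Rerouting one collection}
\label{sec:reroute}

We first create spare room by dropping supports.  Given a family $\cS$
of disjoint supports and a walk, list the members of $\cS$ that
contain the successive vertices of the walk, skipping vertices that
lie in none.  Then merge equal consecutive entries.  The entries that
remain are the \emph{runs} of the walk.

\begin{lemma}
  Let $T$ be a rooted spanning tree of $\Delta$, and let $\cS$ be a
  family of disjoint supports with nonnegative weights.  Some
  subfamily has at least $1/5$ of the weight and the following
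  property: every path of $T$ that starts at the root and has $j$ runs
  for $\cS$ has at most $\lceil j/2\rceil$ runs for the subfamily.
  \label{lem:thin}
\end{lemma}

\begin{proof}
  Add each vertex outside $\bigcup\cS$ to the support of its nearest
  ancestor in $\bigcup\cS$, if it has one.  The enlarged sets are
  disjoint and connected, so their adjacency graph is planar.  Color
  it with five colors and keep the heaviest class.  Consecutive runs
  on a path from the root belong to adjacent enlarged sets, so they
  are not both kept.
\end{proof}

\begin{definition}[Opening]
  Let $K$ be a tree in the dual graph of $\Delta$.  Let $D$ be
  $\Delta$ without the edges crossed by $K$, and let $B$ be the set of
  corners of the triangles of $K$.  We call $(D,B)$ the opening along
  $K$.
\end{definition}

The graph $D$ is connected.  The triangles of $K$ merge into one face
of $D$, whose boundary has vertex set $B$, and all other faces are
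triangles.  Both ends of every deleted edge lie in $B$.

Given a set $W\subsetneq V$, call a vertex $z\notin W$ \emph{exposed}
if it lies in $B$ or is adjacent to a vertex of $B\cap W$.  The next
lemma pushes supports into $W$ while holding them fixed on $B$.  It is
related to the cut conditions for disjoint trees of Robertson and
Seymour~\cite{rs} and of Schrijver~\cite{schrijver}, but we prove it
directly.

\begin{lemma}
  Let $(D,B)$ be an opening, and let $o\in V$ and $W\subsetneq V$
  satisfy
  \begin{equation}
    \dist_D(o,y)+1\le150\,\bigl(\dist_D(y,V\setminus W)+1\bigr)
    \qquad\text{for all }y\in B.
    \label{eq:room}
  \end{equation}
  Let $\cS$ be a family of disjoint supports that meet $B$, with
  nonnegative weights.  Suppose that every exposed vertex is joined to
  $o$ by a path of $D$ that avoids $\bigcup\cS$.  Then there are a
  subfamily $\cS'$ with at least $5^{-10}$ of the weight and disjoint
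  sets $s^*\subseteq W\cap U$, for $s\in\cS'$, such that each $s^*$ is
  connected in $G$ and contains $s\cap B$.
  \label{lem:reroute}
\end{lemma}

\begin{proof}
  Obtain $\cS'$ by applying Lemma~\ref{lem:thin} ten times to a
  breadth-first tree of $D$ rooted at $o$.  For $v\in V$, let
  $\rho(v)$ be the least number of runs for $\cS'$ on a walk of $D$
  from $o$ to $v$.  Let $\nu(v)$ be the least number of vertices of
  $W\cap U$ on a path of $D$ from $V\setminus W$ to $v$.  We first
  show that
  \begin{equation}
    \rho(y)\le\nu(y)\qquad\text{for all }y\in B.
    \label{eq:rank}
  \end{equation}
  If $\nu(y)=0$, then $y$ is exposed or is a dummy adjacent in $D$ to
  an exposed vertex, so $\rho(y)=0$.  Suppose that $\nu(y)\ge1$.  No
  two dummies are adjacent, so
  $\dist_D(y,V\setminus W)+1\le2\nu(y)+2\le4\nu(y)$.  By
  \eqref{eq:room}, the tree path from $o$ to $y$ has at most
  $2^{10}\nu(y)$ vertices.  It therefore has at most $\nu(y)$ runs for
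  $\cS'$.

  A \emph{strand} is a component of $D[s]$ for some $s\in\cS'$.  On a
  strand $\sigma$ the function $\rho$ has a constant value
  $\rho(\sigma)\ge1$.  A vertex $v$ is \emph{behind} $\sigma$ if every
  path of $D$ from $o$ to $v$ meets $\sigma$.  In that case
  $\rho(v)\ge\rho(\sigma)$, and the inequality is strict if $v$ lies
  in a member of $\cS'$ that does not contain $\sigma$.  Define
  \begin{align*}
    A_\sigma&=\{v: v\text{ is behind }\sigma\text{ and }\nu(v)\ge\rho(\sigma)\},\\
    \sigma^*&=\{v\in A_\sigma: v\in\sigma,\text{ or }v\in W\cap U
              \text{ and }\nu(v)=\rho(\sigma)\}.
  \end{align*}
  Then $\sigma^*\subseteq W\cap U$.  By \eqref{eq:rank}, every vertex
  of $B$ that is behind $\sigma$ lies in $A_\sigma$.  In particular,
  $\sigma\cap B\subseteq\sigma^*$.

  Moreover, if $v\in A_\sigma$ has a neighbor $v'\notin A_\sigma$ in
  $D$, then $v\in\sigma^*$.  Indeed, if $v'$ is not behind $\sigma$,
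  then $v\in\sigma$.  Otherwise $\nu(v')<\rho(\sigma)\le\nu(v)$, which
  forces $v\in W\cap U$ and $\nu(v)=\rho(\sigma)$.

  \paragraph{Claim 1.}
  If $\sigma_1$ and $\sigma_2$ are strands of different supports, then
  $\sigma_1^*\cap\sigma_2^*=\emptyset$.

  Suppose that $v$ lies in both sets, so that it is behind both
  strands.  Follow a path of $D$ from $v$ to $o$, and say that it
  meets $\sigma_2$ first.  All of $\sigma_2$ is then behind
  $\sigma_1$, since otherwise $v$ could be reached from $o$ without
  meeting $\sigma_1$.  Hence
  $\nu(v)\ge\rho(\sigma_2)>\rho(\sigma_1)$, and $v\in\sigma_1^*$
  forces $v\in\sigma_1$.  But then $\rho(v)<\rho(\sigma_2)$, although
  $v$ is behind $\sigma_2$.

  \paragraph{Claim 2.}
  Any two vertices $y_1,y_2\in\sigma\cap B$ are joined by a path in
  $D[\sigma^*]$.

  Cut the boundary walk of the opened face into two walks, at one
  occurrence of $y_1$ and one of $y_2$.  Inside this face, join a new
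  vertex $\alpha$ to all occurrences of vertices on the first walk,
  and a new vertex $\beta$ to all those on the second.  Now every face
  is a triangle, except for the quadrilateral $y_1\alpha y_2\beta$.
  The Hex lemma (see~\cite{gale}), in its usual form for a
  triangulated quadrilateral, says that for each $Y\subseteq V$
  containing $y_1$ and $y_2$, exactly one of the following exists: a
  $y_1$--$y_2$ path within $Y$, or an $\alpha$--$\beta$ path avoiding
  $Y$.  Taking $Y=\sigma$ shows that every $\alpha$--$\beta$ path
  meets $\sigma$.

  If the claim fails, some $\alpha$--$\beta$ path avoids $\sigma^*$.
  Its interior $Q$ is a path of $D$ with both ends in $B$.  It meets
  $\sigma\setminus\sigma^*$, which is disjoint from $A_\sigma$.  Since
  $A_\sigma$ can be entered only through $\sigma^*$, all of $Q$ lies
  outside $A_\sigma$.  The ends of $Q$ are therefore not behind
  $\sigma$.  Joining both to $o$ gives an $\alpha$--$\beta$ walk that
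  avoids $\sigma$, a contradiction.

  To finish, fix $s\in\cS'$.  A path of $G[s]$ between two vertices of
  $B$ consists of deleted edges and of subpaths of strands, all with
  their ends in $B$.  By Claim~2, the set $s\cap B$ lies in one
  component of the subgraph of $G$ induced by
  $\bigcup_{\sigma\subseteq s}\sigma^*$.  Let $s^*$ be this component.
  By Claim~1, the sets $s^*$ are disjoint.
\end{proof}

\subsection{Dividing the map}
\label{sec:divide}

We divide $\Delta$ by shortest-path separators, which go back to
Lipton and Tarjan~\cite{lt}.  We add them in the form of tripods, as
in~\cite{ps,djmmuw}, and alternate between balancing weight and
balancing boundary, as in~\cite{kms,suk}.  The additional property
that we need is Lemma~\ref{lem:clear}.

Let $\Gamma$ be a connected subgraph of $\Delta$ that contains a
cycle.  Each face $F$ of $\Gamma$ is a union of triangles.  Let every
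vertex outside $\Gamma$ choose an edge that leads one step closer to
$V(\Gamma)$.  These edges form a \emph{descent forest}.  The other
edges inside $F$ are dual to a spanning tree on the triangles of $F$.

Given weights on these triangles, choose a weighted centroid $t$ of
that tree.  Add to $\Gamma$ the edges of $t$ and the three forest
paths from its corners to $\Gamma$.  We call this a \emph{tripod}.
The three paths, which may merge or be trivial, are its \emph{legs},
and their ends on the old $\Gamma$ are its \emph{feet}.  Legs are
geodesics.  The face $F$ is replaced by $t$ and at most three other
faces, one for each branch of the tree at $t$.  Each of these other
faces has at most half the weight of $F$.

\begin{lemma}
  There is an absolute constant $b$ with the following property.
  Suppose that the triangles have nonnegative weights, each at most
  $1/2$, with sum at most $k$.  Starting from the boundary of one
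  triangle and adding $O(k)$ tripods, one can obtain a graph $\Gamma$
  in which every face has weight at most $1/2$, and has a boundary
  walk made of at most $b$ \emph{sides}, each an edge or a subpath of
  a leg.
  \label{lem:divide}
\end{lemma}

\begin{proof}
  Each face keeps its own list of sides, which changes only when that
  face is split.  A tripod cuts the boundary walk of $F$ in at most
  six places, and it contributes a bounded number of new sides.  So
  there is an absolute constant $\kappa\ge3$ such that, besides uncut
  sides of $F$, each new face has at most $\kappa$ sides.

  Suppose that $F$ has $j$ sides.  Any tripod then produces faces with
  at most $j+\kappa$ sides.  We can also \emph{balance the sides}: for
  each side, put one unit of auxiliary weight on a triangle of $F$
  that borders it, and use these weights to choose the tripod.  This
  produces faces with at most $j/2+\kappa$ sides.

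  While some face has weight above $1/2$, select it and split it using
  the given weights.  Then balance the sides of each resulting face
  that is not a single triangle.  This preserves the bound $b=3\kappa$
  on the number of sides, and it uses at most four tripods.  A single
  triangle is never selected, so a selected face inside another
  selected face has at most half its weight.  Hence the selected faces
  with weight in $(2^{j-1},2^j]$ are disjoint, and there are at most
  $k/2^{j-1}$ of them.  Summing over $j\ge0$ gives at most $4k$
  selections.
\end{proof}

From now on, $\Gamma$ is the final graph.  It has $O(k)$ faces.  For a
tripod $\tau$, let $V_\tau$ be the set of vertices that it added.  Let
$h_\tau(v)$, the \emph{height} of $v\in V$, be the distance from $v$
to the graph as it was just before $\tau$ was added.  Height changes
by at most 1 along any edge, and it drops by exactly 1 at each step
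down a leg of $\tau$.

The \emph{nodes} of $\Gamma$ are the vertices of the initial triangle,
the corners and feet of all tripods, and the vertices where two legs
of a tripod merge.  There are $O(k)$ nodes, and all other vertices of
$\Gamma$ have degree 2.  Tripods $\tau$ and $\tau'$ are
\emph{neighbors} if the boundary of some face of $\Gamma$ meets both
$V_\tau$ and $V_{\tau'}$.  A side meets at most two of the sets
$V_\tau$, so there are $O(k)$ pairs of neighbors.

\begin{definition}[Marks and bands]
  The marks of $\tau$ are $0$, the heights $h_\tau(v)$ of the nodes
  $v\in V_\tau$, and the heights $h_\tau(f)$ of the feet $f$ of the
  neighbors of $\tau$.  A band is a nonempty set consisting of all
  vertices of $V_\tau$ with height strictly between two consecutive
  marks of $\tau$.  For $w$ in such a band, $\lambda(w)$ is the
  distance from $h_\tau(w)$ to the nearest mark of $\tau$.
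\end{definition}

There are $O(k)$ marks.  Legs begin, end and merge only at marked
heights.  Each band therefore consists of at most three disjoint
subpaths of legs, its \emph{strips}, each with one vertex at every
height between the two marks.  The vertices of a strip have degree 2
in $\Gamma$, so a strip borders at most two faces.  The $O(k)$
vertices of $\Gamma$ that lie in no band are called \emph{marked}.

\begin{lemma}
  If $w$ lies in a band and $v\in V(\Gamma)$ lies outside that band,
  then $\dist(w,v)\ge\lambda(w)/2$.  This remains true if further
  marks are added.
  \label{lem:clear}
\end{lemma}

\begin{proof}
  Let $w\in V_\tau$.  If $v\in V_\tau$, then
  $\dist(w,v)\ge|h_\tau(w)-h_\tau(v)|\ge\lambda(w)$.  Otherwise we may
  assume that $v$ is a vertex of $V(\Gamma)\setminus V_\tau$ nearest
  to $w$.  If $v$ was present before $\tau$, then
  $\dist(w,v)\ge h_\tau(w)\ge\lambda(w)$.

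  The remaining case is that $v\in V_{\tau'}$ for a later tripod
  $\tau'$.  On a geodesic from $w$ to $v$, the last vertex of $\Gamma$
  before $v$ belongs to $V_\tau$.  It lies on a common face with $v$,
  so $\tau$ and $\tau'$ are neighbors.  Let $f$ be the foot of a leg
  of $\tau'$ through $v$.  Since $w$ was present before $\tau'$, we
  have $\dist(v,f)=h_{\tau'}(v)\le\dist(v,w)$.  As $h_\tau(f)$ is a
  mark of $\tau$,
  \[
    \lambda(w)\le|h_\tau(w)-h_\tau(f)|\le\dist(w,f)\le2\dist(w,v).\qedhere
  \]
\end{proof}

\subsection{Aligning $k$ collections}
\label{sec:align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Write $\mu_i=p_{\cC_i}/p_{\cC_i}(U)$.  If $\mu_i(u)\ge1/(6k)$ for
  some unit $u$, then $\cC_i$ has share at least $1/(6k)$ in every
  alignment.  We disregard such collections, and output $\{U\}$ if
  none remain.

  Assign each unit $u$ to a triangle $t(u)$ of which it is a corner.
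  The weight of a triangle is the sum of $\mu_i(u)$ over its assigned
  units and all remaining $i$.  This is at most $1/2$, so
  Section~\ref{sec:divide} provides a graph $\Gamma$.  Fix a descent
  forest for $\Gamma$, and let $\pi(v)\in V(\Gamma)$ be the end of the
  forest path from $v$.

  For a face $F$, write $F^\circ$ for the set of vertices inside it,
  $\partial F$ for its boundary, and $\overline F=F^\circ\cup
  V(\partial F)$.  For $J\subseteq V(\partial F)$, put
  \[
    R(F,J)=\{u\in U: t(u)\text{ lies in }F\text{ and }\pi(u)\in J\}.
  \]
  If $t(u)$ lies in $F$, then the forest path from $u$ stays in
  $F^\circ$ until it ends on $\partial F$.

  \paragraph{Choosing a face and a path for each collection.}
  A \emph{piece} is a pair $(F,J)$, where $J$ is a strip or a marked
  vertex on $\partial F$.  The sets $R(F,J)$ of the pieces partition
  $U$.  A marked vertex $v$ borders at most $\deg_\Gamma(v)$ faces,
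  and $\sum_v(\deg_\Gamma(v)-2)=O(k)$ by Euler's formula.  So the
  number $N$ of pieces is $O(k)$.

  Say that $i$ \emph{likes} $F$ if $\mu_i(R(F,J))\ge1/(2N)$ for some
  piece $(F,J)$.  The faces that $i$ likes carry at least half of
  $\mu_i$.  Hence the faces liked by at least one of any $q$ given
  collections have total weight at least $q/2$, and there are at least
  $q$ of them.  By Hall's theorem, we can give each $i$ a piece
  $(F_i,J_i)$ with $\mu_i(R(F_i,J_i))\ge1/(2N)$, with all the faces
  $F_i$ distinct.

  A band borders at most six faces, so at most six collections hold
  strips of any one band.  For each of them, add at most ten marks so
  that each resulting substrip accounts for at most a tenth of
  $\mu_i(R(F_i,J_i))$.  Each held strip is now cut into at most 121
  parts, namely new strips and marked vertices.  These collections
  choose in turn.  Each takes its heaviest part that does not lie in a
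  new band already used by another.  At most half of its weight is
  excluded, so it keeps at least $1/242$ of it.  Now no collection
  holds a vertex of a band in which another holds a strip.  From here
  on, bands and $\lambda$ refer to the new marks.

  A strip has at most 62 vertices with $\lambda<32$.  The rest of it
  splits into at most two paths along which $\lambda$ increases by 1
  at each step, starting from a value of at least 32.  A collection
  holding a strip keeps the heaviest of these at most 64 parts.

  Each $i$ now holds a geodesic $I_i\subseteq\partial F_i$ of one of
  two types.  A \emph{short} $I_i$ is a single vertex $o_i$ that is
  marked or has $\lambda<32$.  A \emph{long} $I_i$ has an end $o_i$
  such that $\lambda(w)\ge32+\dist(o_i,w)$ for all $w\in I_i$.  The
  set $R_i=R(F_i,I_i)$ satisfies $\mu_i(R_i)=\Omega(1/k)$.  By
  Lemma~\ref{lem:clear},
  \begin{equation}
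    \dist(w,I_i)\ge\lambda(w)/2
    \qquad\text{if $w\in I_j$, $I_j$ is long, and $j\ne i$.}
    \label{eq:apart}
  \end{equation}

  \paragraph{The territories.}
  If $I_i$ is long, let $Z_i$ be the set of vertices $z$ with
  $\dist(z,w)\le\lambda(w)/8$ for some $w\in I_i$.  If $I_i$ is short,
  let $Z_i=\emptyset$.  These sets are disjoint by \eqref{eq:apart}.
  Hence so are the \emph{territories}
  \[
    W_i=Z_i\cup\Bigl(F_i^\circ\setminus\bigcup_jZ_j\Bigr).
  \]
  By Lemma~\ref{lem:clear} no territory contains a node, so
  $W_i\ne V$.

  Let $X_i$ be the tree formed by $I_i$ and the forest paths from the
  units of $R_i$.  Its vertices outside $I_i$ lie in $F_i^\circ$.  For
  $x\in X_i$ and $v\in V(\Gamma)$ we have $\pi(x)\in I_i$ and
  $\dist(x,\pi(x))\le\dist(x,v)$.  Therefore
  \begin{equation}
    \dist(v,I_i)\le2\dist(v,X_i)\qquad\text{for all }v\in V(\Gamma).
    \label{eq:project}
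  \end{equation}
  Suppose that $j\ne i$ and that $z\in Z_j$, with
  $\dist(z,w)\le\lambda(w)/8$ for $w\in I_j$.  Then \eqref{eq:apart}
  and \eqref{eq:project} give $\dist(w,X_i)\ge\lambda(w)/4$, and so
  \begin{equation}
    \dist(z,X_i)\ge\lambda(w)/8\ge4.
    \label{eq:far}
  \end{equation}

  If $I_i$ is long, let $S_i=\emptyset$.  If it is short, let $S_i$ be
  the set of vertices of $\partial F_i$ within distance 2 of $X_i$.
  By \eqref{eq:project}, these are within distance 4 of $o_i$.  Each
  side is a geodesic, so $|S_i|\le9b$.  By \eqref{eq:far}, and since
  $S_i\subseteq V(\Gamma)$, the set $S_i$ meets no $W_j$ with $j\ne
  i$.

  We now fix one collection and omit its index.

  \paragraph{Claim 3.}
  Let $\dist(z,X)\le2$.  If $I$ is long, then $z\in W$.  If $I$ is
  short and $z\in\overline F$, then $z\in W\cup S$.

  If $z\in F^\circ$, then $z\in W$ by \eqref{eq:far}.  With the
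  definition of $S$, this settles the short case.  If $I$ is long and
  $z\notin F^\circ$, then a geodesic from $z$ to a nearest $x\in X$
  meets $\Gamma$.  So $\dist(x,\pi(x))\le2$, and
  $\dist(z,\pi(x))\le4\le\lambda(\pi(x))/8$.  Hence $z\in Z\subseteq
  W$.

  \paragraph{The opening.}
  For each side of $F$, take a vertex of that side nearest to $o$, and
  follow a geodesic from it towards $o$ until it first meets $X$.
  Call this path a \emph{connector}.

  Consider the closed walk in the dual graph that goes once around the
  tree $X$.  It visits every triangle with a corner in $X$.  It takes
  one step for each pair $(x,e)$ in which $x\in X$ and $e$ is an edge
  at $x$ that is not in $X$, and this step crosses $e$.  Remove the
  steps that cross $\partial F$ or a connector.  At most $2b$ steps
  cross $\partial F$: there are at most two per side if $I$ is a
  single vertex, and two in all otherwise.  At most $b$ steps cross
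  connectors.  So at most $3b$ walks remain, each entirely inside or
  entirely outside $F$.

  One of the walks inside $F$ contains $t(u)$ for all $u$ in a set
  $R'\subseteq R$ with $\mu(R')\ge\mu(R)/(3b)$.  Let $K$ be a spanning
  tree of this walk, and let $(D,B)$ be the opening along $K$.  Then
  $R'\subseteq B\subseteq\overline F$, and every vertex of $B$ is
  within distance 1 of $X$.  The graph $D$ contains $X$, $\partial F$,
  the connectors, and every edge with no end in $X$.

  \paragraph{Claim 4.}
  Every vertex $v$ of $\partial F$ satisfies
  $\dist_D(o,v)\le5\dist(o,v)$.

  Take a side through $v$, and let its connector run from $v'$ to
  $x\in X$.  Since $\dist(o,v')\le\dist(o,v)$, the part of the side
  from $v$ to $v'$ has length at most $2\dist(o,v)$.  The path in $X$
  from $x$ to $o$ has length $\dist(x,\pi(x))+\dist(\pi(x),o)\le
  3\dist(x,o)$.  Together with the connector, it joins $v'$ to $o$ in
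  at most $3\dist(v',o)\le3\dist(o,v)$ steps.

  \paragraph{Claim 5.}
  Condition \eqref{eq:room} holds.

  Let $y\in B$.  Let $z\notin W$ be nearest to $y$ in $D$, and put
  $\ell=\dist_D(y,z)$.  Choose $x\in X$ with $\dist(x,y)\le1$.

  We first find a vertex $v$ of $\partial F$ with
  $\dist_D(y,v)\le2\ell+1$.  If $z\notin F^\circ$, then the path from
  $y$ to $z$ contains one.  Otherwise $z\in Z_j$ for another
  collection $j$, so $\dist(z,w)\le\lambda(w)/8$ for some $w\in I_j$.
  By \eqref{eq:far}, a geodesic from $z$ to $w$ avoids $X$ and has
  length at most $\dist(z,X)\le\ell+1$.  It therefore lies in $D$.  It
  meets $\partial F$ because $w\in V(\Gamma)$, and this gives $v$.

  It follows that $\dist(x,\pi(x))\le\dist(x,v)\le2(\ell+1)$, and
  hence $\dist(z,\pi(x))\le3(\ell+1)$.  If $I$ is long, then $z\notin
  Z$ gives
  \[
    \dist(o,\pi(x))\le\lambda(\pi(x))<8\dist(z,\pi(x))\le24(\ell+1).
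  \]
  If $I$ is short, then $\pi(x)=o$.  In both cases
  $\dist(o,v)\le28(\ell+1)$.  Claim~4 now gives
  $\dist_D(o,y)+1\le142(\ell+1)$, as required.

  \paragraph{Redrawing the supports.}
  Every exposed vertex is within distance 2 of $X$.  By Claim~3, there
  are none if $I$ is long.  If $I$ is short, then $W\subseteq
  F^\circ$, so the exposed vertices lie in $\overline F$, and hence in
  $S$.  By Claim~4, each vertex of $S$ is joined to $o$ by a path of
  $D$ of length at most 20.  Let $P$ be the union of these paths.  It
  has at most $189b$ vertices, and it is empty if $I$ is long.  Give
  each support $s$ of the collection the weight $\mu(s\cap R')$.

  Suppose first that the supports avoiding $P$ have total weight at
  least $\mu(R')/2$.  Apply Lemma~\ref{lem:reroute} to those of them
  that have positive weight.  We obtain disjoint connected sets
  $s^*\subseteq W\cap U$, belonging to distinct supports $s$, with
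  \[
    \sum_s\mu(s\cap s^*)\ge5^{-10}\mu(R')/2=\Omega(1/k).
  \]

  Otherwise we call the collection \emph{special}.  In this case $I$
  is short, and a single support $s$ has weight at least
  $\mu(R')/(378b)$.  Let $Y$ consist of the units of $X$ and all
  neighbors of the dummies of $X$.  This set is connected in $G$.  By
  Claim~3, the set $Y'=Y\cap\overline F$ lies in $W\cup S$, and it
  contains $R'$.  Each component of $G[Y']$ either equals $Y$ or has a
  vertex with a neighbor outside $\overline F$.  Such a vertex lies on
  $\partial F$, and hence in $S$.  So there are at most $9b$
  components, and one of them, $s^*\subseteq W\cup S$, satisfies
  $\mu(s\cap s^*)=\Omega(1/k)$.

  \paragraph{The alignment.}
  Take all the sets $s^*$, over all collections.  The territories are
  disjoint, and $S_i$ meets no $W_j$ with $j\ne i$.  So two of these
  sets can overlap only if both belong to special collections.  Merge
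  overlapping sets until none overlap.  This harms no collection,
  because a special collection has only one set.  Finally, add the
  unused units one at a time to adjacent sets, which is possible
  because $G$ is connected.

  The result is an alignment in which the sets of any one collection
  lie in distinct supports.  Matching each $s$ to the support that
  contains $s^*$ gives every collection a share of $\Omega(1/k)$.  The
  construction uses only graph searches, tree centroids, bipartite
  matching and planar five-coloring, each polynomially many times.
\end{proof}

The alignment of Theorem~\ref{thm:main} may have more supports than
the input collections.  This can be avoided at the cost of another
factor of order $k$.

\begin{corollary}
  If $k$ collections on a connected planar graph have at most $m$
  supports each, then some alignment with at most $m$ supports gives
  each of them a share of at least $c/(2k^2)$.
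  \label{cor:m}
\end{corollary}

\begin{proof}
  If $m<k$, use $\{U\}$.  Otherwise take the alignment of
  Theorem~\ref{thm:main}.  For each collection, keep the $\lfloor
  m/k\rfloor\ge m/(2k)$ supports of the alignment that contribute most
  to its share.  Add all other units, one at a time, to adjacent kept
  supports.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

On planar graphs, $k$ collections always have a contiguous alignment
that gives each a share of order $1/k$.  Up to a constant factor, this
is the best guarantee that would be possible without contiguity, since
the proof of Theorem~\ref{thm:path} does not use the contiguity of the
alignment.  In 3 dimensions, no constant share can be promised even to
two collections.

The guarantee concerns the total population of each collection.  It is
not an approximation ratio for the largest weighted distance, which is
the objective of~\cite{mmtp}.  Our constant is also far too small for
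practical use, and we do not know its best value even for $k=2$.

Two further gaps remain.  When the alignment is limited to $m$
supports, the worst-case planar share lies between the orders $1/k^2$
and $1/k$.  For two collections on a general graph, it lies between
$1/m$ and $O((\log m)^{-1/4})$.  It would also be interesting to know
whether Theorem~\ref{thm:main} extends to graphs on other surfaces.

\end{document}
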